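\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
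\newcommand{\cW}{\mathcal{W}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}

\title{Polynomial Regression is SQ-Optimal for Every\\ Similarity-Invariant Class under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when $L^1$-polynomial regression is the best Statistical Query (SQ) algorithm for agnostic learning under the Gaussian distribution on $\R^n$. Diakonikolas, Kane, Pittas and Zarifis proved an SQ lower bound of $n^{\Omega(d)}$, where $d$ is the $L^1$ approximation degree of a concept that depends on at most $n^{1/2-\Omega(1)}$ directions. We prove a lower bound that needs no low-dimensional structure. For every class closed under rotations, translations and scalings, and for every accuracy $\eps$, the SQ complexity is $\binom{n+d}{d}^{\Theta(1)}$ up to $\poly(n/\eps)$ factors and an arbitrarily small constant relative change in $\eps$. Here $d$ is the degree of the entire class. None of the three symmetries can be dropped. Under the closure hypothesis of the original theorem, our bound allows $(1-\Omega(1))n$ directions, which is the largest possible range.

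We also determine the exponent in the original theorem. If the concept depends on $n^{1-\Omega(1)}$ directions, then a learner making $Q$ queries needs tolerance $O((d+\ln Q)/n)^{d/2}$, whereas earlier generic bounds do not go below about $n^{-d/4}$. For a fixed number of directions and fixed accuracy, we give a learner that matches this bound up to a constant factor for all $Q$ between $\poly(n)$ and $e^n$.
\end{abstract}

\thispagestyle{empty}
\setcounter{page}{0}
\newpage

\section{Introduction}

\subsection{Background and Motivation}

An agnostic learner~\cite{Hau92,KSS94} sees examples with arbitrary labels and must predict nearly as well as the best function in a concept class. We consider Boolean concepts, Gaussian examples, and algorithms in the Statistical Query (SQ) model of Kearns~\cite{Kea98}. Throughout, $n\ge3$ and $\cN_n$ is the standard Gaussian on $\R^n$.

\begin{definition}[Agnostic SQ Learner]
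Let $Q\ge1$ and $0<\tau\le1$. A \emph{$(Q,\tau)$-learner} is a randomized algorithm that accesses a distribution $D$ on $\R^n\times\{\pm1\}$ through at most $Q$ adaptive queries $\phi:\R^n\times\{\pm1\}\to[-1,1]$. Each query is answered by a number within $\tau$ of $\E_D[\phi]$. The learner has \emph{excess error} $\eps$ for a class $\cC$ if, for every $D$ with $\bx$-marginal $\cN_n$ and every valid way of answering, it outputs with probability at least $2/3$ a function $h:\R^n\to\{\pm1\}$ with
\[
\pr_D[h(\bx)\ne y]\le\opt+\eps,\qquad\text{where }\opt=\inf_{F\in\cC}\pr_D[F(\bx)\ne y].
\]
\end{definition}

The standard algorithm for this task is $L^1$-polynomial regression~\cite{KKMS08}. Its cost is governed by the following quantity.

\begin{definition}[Approximation Degree]
For $f:\R^m\to\{\pm1\}$, let $e_d(f)$ be the minimum of $\E_{\bx\sim\cN_m}|f(\bx)-p(\bx)|$ over polynomials $p$ of degree at most $d$. Let $\deg_\eps(f)$ be the least $d$ with $e_d(f)<2\eps$. For a class of functions, $e_d$ and $\deg_\eps$ denote the suprema over its members.
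\end{definition}

With $d=\deg_\eps(\cC)$, regression has excess error $(1+\eta)\eps$ and uses $\poly(\binom{n+d}{d}/(\eta\eps))$ samples and time. It can be run in the SQ model at a similar cost (Proposition~\ref{prop:ordinary}).

Diakonikolas, Kane, Pittas and Zarifis~\cite{DKPZ21} proved a converse. Call $\bx\mapsto f(\bP\bx)$ an \emph{embedding} of $f:\R^m\to\{\pm1\}$ if $\bP\in\R^{m\times n}$ has orthonormal rows. Their main theorem assumes that $\cC$ contains all embeddings of $f$, that $m\le n^a$ for a constant $a<1/2$, and that $\eps\ge n^{-c}$ for a small constant $c$. It concludes that a learner needs $\tau\le n^{-\Omega(\deg_\eps(f))}$ or $Q\ge2^{n^{\Omega(1)}}$.

The two bounds involve different degrees. Regression pays for the hardest concept in $\cC$, while the lower bound only sees concepts that ignore almost all directions. A typical convex set or polynomial threshold function depends on all $n$ directions. For such classes, the theorem proves optimality only after a separate argument shows that a low-dimensional member is among the hardest. The theorem also leaves the constant in the exponent undetermined. This raises two questions.
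\begin{center}
\emph{Is polynomial regression optimal for classes with no low-dimensional structure?\\ What is the exact exponent of the SQ complexity?}
\end{center}

\subsection{Our Contributions}

\paragraph{Contributions for Full-dimensional Concepts}
A \emph{similar copy} of $f:\R^n\to\{\pm1\}$ is a function $\bx\mapsto f(c\bR\bx+\ba)$, where $c>0$, $\bR\in O(n)$ and $\ba\in\R^n$. A class is \emph{similarity-invariant} if it contains all similar copies of its members. Our main result answers the first question for every such class, with no restriction on $\eps$ and no upper limit on $d$.

\begin{theorem}[Generic SQ Lower Bound, Full Dimension]\label{thm:main}
For every $\eta\in(0,1/2]$ there is a constant $C$ with the following property. Let $\eps>0$, let $f:\R^m\to\{\pm1\}$, and suppose that $d=\deg_\eps(f)\ge C$. Let $\cC$ be a class on $\R^n$ such that either
\begin{enumerate}[label=(\roman*),nosep]
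\item $m=n$ and $\cC$ contains all similar copies of $f$, or
\item $m\le(1-\eta)n$ and $\cC$ contains all embeddings of $f$.
\end{enumerate}
Then every $(Q,\tau)$-learner for $\cC$ with excess error $(1-\eta)\eps$ satisfies
\[
\frac{Q}{\tau\eps}\ge\binom{n+d}{d}^{1/C}
\qquad\text{and}\qquad
\tau\le\left(\frac{C(d+\ln Q)}{n}\right)^{d/C}.
\]
\end{theorem}

\begin{corollary}[Optimality of Regression]\label{cor:opt}
Fix $\eta\in(0,1)$. Suppose that a similarity-invariant class on $\R^n$ has a $(Q,\tau)$-learner with excess error $\eps\in(0,1/2]$. Then $L^1$-polynomial regression of a suitable degree learns it with excess error $(1+\eta)\eps$, using $\poly(nQ/(\tau\eps))$ samples and time.
\end{corollary}

The corollary applies to convex sets, intersections of any given number of halfspaces, and unions of balls. It also applies to Boolean combinations of polynomial threshold functions in all $n$ variables, and to fully connected neural classifiers of a given architecture with unrestricted weights and biases. One does not need to know the degree of the class. Section~\ref{ssec:necessary} shows that Theorem~\ref{thm:main} fails if any one of the three symmetries is dropped from (i), or if $n-m=o(n)$ is allowed in (ii).

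\paragraph{Contributions for Low-dimensional Concepts}
We answer the second question in a range that includes that of~\cite{DKPZ21}.

\begin{theorem}[Generic SQ Lower Bound, Optimal Exponent]\label{thm:exp}
For every $\eta\in(0,1/2]$ there is a constant $C$ with the following property. Let $\eps>0$, let $f:\R^m\to\{\pm1\}$ have $d=\deg_\eps(f)\ge1$, and let $\cC$ contain all embeddings of $f$ in $\R^n$. Put $\rho=C(d+\ln Q)/n$. Every $(Q,\tau)$-learner for $\cC$ with excess error $(1-\eta)\eps$ satisfies
\[
\tau\le\rho^{d/2}\quad\text{if }m\le n^{1-\eta},
\qquad\qquad
\tau\le\rho^{(1-\eta)d/2}\quad\text{if }m\le n/C.
\]
\end{theorem}

For fixed $m$ and $\eps$, both the exponent and the dependence on $Q$ are exact.

\begin{theorem}[Query--Tolerance Tradeoff]\label{thm:trade}
Fix $m,d\ge1$, a family $\cF$ of Boolean functions on $\R^m$, and $\eps$ with $e_d(\cF)<2\eps<e_{d-1}(\cF)$. Let $\cC$ consist of all embeddings in $\R^n$ of members of $\cF$. There is a constant $C$ such that, for $n^C\le Q\le e^n$, the supremum of the $\tau$ for which $\cC$ has a $(Q,\tau)$-learner with excess error $\eps$ is
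\[
\Theta\left(\left(\frac{\ln Q}{n}\right)^{d/2}\right).
\]
The constants do not depend on $n$ or $Q$.
\end{theorem}

Table~\ref{tab:summary} compares these lower bounds with earlier ones.

\begin{table}[ht]
\centering
\def\arraystretch{1.2}
\begin{tabular}{lll}
\hline\hline
\textbf{Result} & Relevant directions & Tolerance needed\\
\hline\hline
\cite{DKPZ21} & $m\le n^a$, $a<1/2$ & $n^{-\Omega(d)}$\\
\cite{DKRS23} (hidden-subspace testing) & $m\le n^{\lambda}/\log n$, $\lambda<1$ & about $n^{-(1-\lambda)d/4}$\\
Theorem~\ref{thm:exp} & $m\le n^{1-\eta}$ & $\rho^{d/2}$\\
Theorem~\ref{thm:exp} & $m\le n/C$ & $\rho^{(1-\eta)d/2}$\\
Theorem~\ref{thm:main}(ii) & $m\le(1-\eta)n$ & $\rho^{\Omega(d)}$\\
Theorem~\ref{thm:main}(i) (similar copies) & $m=n$ & $\rho^{\Omega(d)}$\\
\hline
\end{tabular}
\caption{Generic SQ lower bounds. The first two rows allow $2^{n^{\Omega(1)}}$ queries, and the second omits a factor depending on $m$ and $d$. In the other rows, $\rho=C(d+\ln Q)/n$.}
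\label{tab:summary}
\end{table}

\paragraph{Contributions for Rotation-invariant Classes}
The results above are derived from a theorem about classes that are only closed under $O(n)$. For these classes the ordinary degree is the wrong parameter. Balls centered at the origin, for example, have large degree and are easy to learn. The right parameter allows a different polynomial on each sphere.

Let $\cV_k$ be the space of functions in $L^2(\cN_n)$ that agree with a polynomial of degree at most $k$ on almost every sphere centered at the origin. Define
\[
s_k(F)=\inf_{P\in\cV_k}\ \E_{\bx\sim\cN_n}|F(\bx)-P(\bx)|,\qquad s_k(\cC)=\sup_{F\in\cC}s_k(F).
\]
Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$ on $\R^n$.

\begin{theorem}[Rotation-invariant Classes]\label{thm:rot}
Let $\cC$ be closed under $O(n)$, and let $k\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $s_{k-1}(\cC)>2\eps+2N_k^{-1/2}$, then every $(Q,\tau)$-learner with excess error $\eps$ satisfies
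\[
\tau\le\min\left\{2\sqrt{Q/N_k},\ \left(\frac{60(k+\ln Q)}{n}\right)^{k/2}\right\}.
\]
\item Suppose that $s_k(\cC)\le2\eps$ and that each $F\in\cC$ changes sign at most $J\ge1$ times along each ray from the origin. For $\eta\in(0,1)$, there is a learner with excess error $\eps+\eta$ and $Q,1/\tau\le\poly(N_kJ/\eta)$. For every $\zeta>0$ there is $c>0$ such that, if $k\le cn$, one can also take $\tau\ge c\,\eta^3J^{-1}N_k^{-1/2-\zeta}$.
\end{enumerate}
\end{theorem}

Part (b) needs some condition along rays, because the class of all radial functions has $s_0=0$ and cannot be learned.

\subsection{Overview of Techniques}

\paragraph{Hiding a Function by a Rotation}
The hard instance of~\cite{DKPZ21} comes from a bounded function that correlates with $f$ and has no low-degree Hermite coefficients. It is hidden in one of many nearly orthogonal subspaces. Such subspaces do not exist when $m$ is comparable to $n$. Even for $m=1$, a query can use $\|\bx\|_2$ to detect such a function earlier than its degree would suggest.

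We apply duality to the larger space $\cV_{k-1}$. The resulting function has no spherical harmonics of degree below $k$ on any sphere. After a random rotation, its correlation with a fixed query is typically $O(N_k^{-1/2})$, however many directions it depends on. A comparison between random orthogonal and Gaussian matrices gives the tail bound needed for many queries.

\paragraph{From Polynomial Degree to Spherical Degree}
The main step is to bound $s_{k-1}(\cC)$ from below by $e_{d-1}(f)$. For this we must show that a function of high Hermite degree puts exponentially little weight on low-degree spherical harmonics. We compare two estimates for its Laplacian $\Delta$. At Hermite degree $t$, the operator $\Delta$ multiplies the squared norm of a nearly radial function by about $t(t+n)$. For a function of $m$ coordinates, the factor is at most $t(t+m)$. Each application of $\Delta$ therefore gains a factor of about $(t+m)/(t+n)$, and we apply it repeatedly.

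When $m=n$ this gains nothing, and $f$ may indeed be radial. We then pass to the similar copy $\bx\mapsto f((\ba+\bx)/\sqrt2)$ for a Gaussian $\ba$. On average over $\ba$, the same recursion holds with $m$ replaced by about $n/2$. Thus a random shift has the same effect as halving the dimension.

These comparisons have an exponentially small additive error. That is too large when $f$ is very close to a constant, and we treat that case separately by hypercontractivity.

\paragraph{Matching Upper Bounds}
Our learners run $L^1$ regression over bounded features. The tolerance they need is inversely proportional to the $\ell_1$-norm of the coefficients. To trade queries for tolerance, we split the coordinates into blocks of size $b\approx\ln Q$ and take a net of directions in each block. A linear form is then approximated with coefficient norm $O(\sqrt{n/b})$, and a degree-$d$ polynomial in a few linear forms with coefficient norm $O((n/b)^{d/2})$.

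\subsection{Comparison to Prior Work}

The closest work is~\cite{DKPZ21}. We use its duality approach, which appeared earlier for the hypercube in~\cite{DFTWW15}, and its restriction to random circles (in Lemma~\ref{lem:boolean}). Its proof treats excess error $\eps/2$ and yields $2^{\Omega(n^c)}\tau^2$ queries for some $c<1/2$, so it concerns degrees $d=O(\sqrt n)$. Theorem~\ref{thm:exp} contains it in that range.

The hidden-subspace method originates in~\cite{DKS17}. It was extended to $m,d\le n^\lambda/\log n$ in~\cite{DKRS23}, to labeled problems in~\cite{DIKR25}, and to a generic bound for smoothed agnostic learning in~\cite{DK26}. These results all need a low-dimensional hidden subspace. It is shown in~\cite{DKRS23} that the constant $1/4$ in the exponent cannot be improved for hidden-subspace testing under moment matching alone.

Degree bounds for particular classes appear in~\cite{KOS08,HSSV22,PSW26}, and they can be combined with our theorems. For halfspaces, lattice assumptions give hardness against all algorithms~\cite{DKR23,Tie23}. Our bounds are unconditional and apply only to SQ algorithms.

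Spherical harmonics were used for lower bounds against equivariant gradient methods in~\cite{AB22}, and for SQ lower bounds on single- and multi-index models in~\cite{JKMS25,LM26}. The last two papers bound $Q/\tau^2$ in terms of the harmonic coefficients of a given model with few relevant directions, and they explain the role of $\|\bx\|_2$. The second-moment bound in Lemma~\ref{lem:corr} is the argument of these works. Hypercontractivity on $SO(n)$ through a Gaussian coupling, and the resulting level-$d$ inequalities, are due to~\cite{EKLM24}; see also~\cite{LM26}. We give a short proof of the version we need. The identity~\eqref{eq:casimir} is classical. Lemma~\ref{lem:regression} combines the SQ optimization of~\cite{FGV17} with the rounding of~\cite{KKMS08}. Our main new technical ingredients are the comparisons between the two degrees (Propositions~\ref{prop:leak} and~\ref{prop:degree}, and Lemma~\ref{lem:leak-small}).

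\subsection{Preliminaries}

\paragraph{Notation}
All functions are measurable. Norms and inner products refer to the Gaussian measure for functions on $\R^n$, and to the uniform probability measure for functions on the unit sphere. For $\bx\sim\cN_n$, the radius $r=\|\bx\|_2$ and the direction $\omega=\bx/r$ are independent. We write $F_r(\omega)=F(r\omega)$. The orthogonal projection onto $\cV_{k-1}$ is $\Pi_{<k}$. We let $\clip(t)=\max\{-1,\min\{1,t\}\}$ and
\[
\lambda_t=t(t+n-2),\qquad\Lambda(t)=n\ln(1+t/n).
\]
The function $\Lambda$ is increasing, concave and $1$-Lipschitz, and $\ln(1+t)\le\Lambda(t)\le t$. For integers $t\ge0$,
\begin{equation}\label{eq:Lambda}
\Lambda(t)\ge t\ln2\quad\text{if }t\le n,\qquad\qquad
\binom{n+t}{n}\le e^{n+\Lambda(t)}\le e^{3\Lambda(t)}\quad\text{if }t>n.
\end{equation}

\paragraph{Hermite Polynomials and Spherical Harmonics}
Let $\cW_t$ be the span of the Hermite polynomials of total degree exactly $t$.

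\begin{fact}[Hypercontractivity; see~\cite{OD14}]\label{fact:hc}
A polynomial $p$ of degree at most $d$ in Gaussian variables satisfies $\|p\|_q\le(q-1)^{d/2}\|p\|_2$ for $q\ge2$. Since $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, it also satisfies $\|p\|_2\le3^d\|p\|_1$.
\end{fact}

\begin{fact}[Spherical Harmonics; see~\cite{DX13}]\label{fact:sph}
The spaces $\cH_\ell$ of harmonic homogeneous polynomials of degree $\ell$ form an orthogonal decomposition of $L^2$ of the sphere. On the sphere, $\cH_0\oplus\dots\oplus\cH_k$ is the space of polynomials of degree at most $k$. Each $\cH_\ell$ is irreducible under $O(n)$. The operator $\Omega=-\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$ acts on each sphere separately, and acts on $\cH_\ell$ as the scalar $\lambda_\ell$. The squares of an orthonormal basis of $\cH_\ell$ sum to $N_\ell=\binom{n+\ell-2}{\ell}+\binom{n+\ell-3}{\ell-1}$ at every point of the sphere.
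\end{fact}

The sequence $N_\ell$ is increasing. From $N_1=n$, the bound $\binom{a}{b}\ge(a/b)^b$, and $n-2\ge n/3$, we get
\begin{equation}\label{eq:Nk}
N_k\ge\max\{k+1,\ (n/k)^k,\ e^{\Lambda(k)/3}\}\qquad(k\ge1).
\end{equation}
Let $K_k$ be the largest ratio $\|p\|_2/\|p\|_1$ among polynomials of degree less than $k$ on the sphere. The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:norms}
Every $Y\in\cH_\ell$ satisfies $\|Y\|_q\le q^{\ell/2}\|Y\|_2$ on the sphere for $q\ge2$. Moreover,
$K_k\le\min\{3^k,\ (N_0+\dots+N_{k-1})^{1/2},\ e^{2\Lambda(k)}\}$.
\end{lemma}

\paragraph{Duality}
We use the following consequence of the Hahn--Banach theorem.

\begin{fact}\label{fact:dual}
For a subspace $V\subseteq L^1(\cN_n)$ and $F\in L^1(\cN_n)$, there is $g:\R^n\to[-1,1]$ that is orthogonal to $V$ and has $\dotp{g}{F}=\inf_{P\in V}\|F-P\|_1$.
\end{fact}

Call $P\in\cV_k$ \emph{normalized} if $\|P_r\|_1\le2$ for all $r$. For Boolean $F$, the infimum defining $s_k(F)$ can be restricted to normalized $P$. Indeed, if $\|P_r\|_1>2$, then replacing $P_r$ by $0$ lowers the error on that sphere.

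\section{SQ Lower Bound for Rotation-invariant Classes: Proof of Theorem~\ref{thm:rot}(a)}

In this section, $\bR$ is uniformly distributed in $O(n)$. We first bound the moments of its action on a single space $\cH_\ell$.

\begin{lemma}\label{lem:moments}
Let $\ell\ge1$, let $u,v\in\cH_\ell$ have norm $1$, and let $Z=\dotp{u}{v\circ\bR}$. Then $\E[Z^2]=1/N_\ell$, and $\E[|Z|^q]^{1/q}\le(3q\ell/n)^{\ell/2}$ for all $q\ge2$.
\end{lemma}

\begin{proof}
By irreducibility, a symmetric operator on $\cH_\ell$ that commutes with $O(n)$ is a scalar. The second-moment operator of $v\circ\bR$ is such an operator and has trace $1$. This proves the first claim.

Identify a harmonic polynomial with its coefficient tensor, which is symmetric and traceless. By irreducibility, this identification is an isometry up to a constant factor. So $Z$ is distributed as $\dotp{u}{\bR^{\otimes\ell}v}$ for traceless symmetric tensors $u,v$ of Euclidean norm $1$.

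Let $\bG$ be an $n\times n$ matrix of independent standard Gaussians, and let $X=\dotp{u}{\bG^{\otimes\ell}v}$. Expand $\E[X^2]$ by Wick's formula. A pairing that joins two factors from the same copy of $X$ takes a trace of $u$ and contributes $0$. Each of the other $\ell!$ pairings contributes $1$, since $u$ and $v$ are symmetric. Thus $\E[X^2]=\ell!$, and Fact~\ref{fact:hc} gives $\E[|X|^q]^{1/q}\le(q\ell)^{\ell/2}$.

Write $\bG=\bR\bS$ with $\bS=(\bG^\top\bG)^{1/2}$. Then $\bR$ is uniform and independent of $\bS$, and the law of $\bS$ is invariant under orthogonal conjugation. The compression of $\E[\bS^{\otimes\ell}]$ to the traceless symmetric tensors is therefore a scalar $\nu$, and
\[
\E[X\mid\bR]=\nu\,\dotp{u}{\bR^{\otimes\ell}v}.
\]
By Jensen's inequality, it remains to show that $\nu\ge(n/3)^{\ell/2}$.

Let $\bz=(1,\mathrm{i},0,\dots,0)/\sqrt2$. The complex tensor $\bz^{\otimes\ell}$ is traceless and has norm $1$, so
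\[
\nu=\E[(\bz^*\bS\bz)^\ell]\ge\E[\bz^*\bS\bz]^\ell=\E[\sigma]^\ell,
\]
where $\sigma$ is a uniformly chosen singular value of $\bG$. We have $\E[\sigma^2]=n$ and $\E[\sigma^4]=n(2n+1)\le3n^2$. H\"older's inequality gives $\E[\sigma]\ge\E[\sigma^2]^{3/2}\E[\sigma^4]^{-1/2}\ge\sqrt{n/3}$.
\end{proof}

Next we treat all degrees $\ell\ge k$ and all radii at once.

\begin{lemma}[Correlation with a Random Rotation]\label{lem:corr}
Let $g,\phi\in L^2(\cN_n)$ have norm at most $1$, and suppose that $\Pi_{<k}g=0$ for some $k\ge1$. Let $Z=\dotp{\phi}{g\circ\bR}$. Then $\E[Z^2]\le1/N_k$, and for every integer $L\ge k$,
\[
\pr\big[|Z|>(17L/n)^{k/2}\big]\le2e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $g_{r,\ell}$ and $\phi_{r,\ell}$ be the components of $g_r$ and $\phi_r$ in $\cH_\ell$. Then $Z=\E_r\sum_{\ell\ge k}\dotp{\phi_{r,\ell}}{g_{r,\ell}\circ\bR}$. Minkowski's inequality, Lemma~\ref{lem:moments} and Cauchy--Schwarz give
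\[
\E[Z^2]^{1/2}\le\E_r\sum_{\ell\ge k}N_\ell^{-1/2}\|\phi_{r,\ell}\|_2\|g_{r,\ell}\|_2\le N_k^{-1/2}.
\]

Put $t=(17L/n)^{k/2}$. Since $|Z|\le1$, we may assume that $17L<n$. Suppose that the event $\mathcal{E}=\{Z>t\}$ has probability at least $e^{-L}$, and define the operator $Tv=\E[v\circ\bR\mid\mathcal{E}]$. It acts on each sphere separately and preserves each $\cH_\ell$. For unit vectors $u,v\in\cH_\ell$ and $q\ge2$, H\"older's inequality gives
\[
|\dotp{u}{Tv}|\le e^{L/q}\,\E[|\dotp{u}{v\circ\bR}|^q]^{1/q}.
\]
If $k\le\ell\le L$, take $q=2L/\ell$. The right side is then at most $(6eL/n)^{\ell/2}\le t$. If $\ell>L$, take $q=2$. By~\eqref{eq:Nk}, the right side is then at most $e^{L/2}N_L^{-1/2}\le(eL/n)^{L/2}\le t$.

Hence $\|Tg\|_2\le t$, which contradicts $\dotp{\phi}{Tg}=\E[Z\mid\mathcal{E}]>t$. The same argument applies to $-Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}(a)]
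Choose $F\in\cC$ with $s_{k-1}(F)>2\eps+2N_k^{-1/2}$. Fact~\ref{fact:dual} gives $g:\R^n\to[-1,1]$ with $\Pi_{<k}g=0$ and $\dotp{g}{F}=s_{k-1}(F)$. Let $D_\bR$ be the distribution with $\bx\sim\cN_n$ and $\E[y\mid\bx]=g(\bR\bx)$. Let $D_0$ have uniform labels independent of $\bx$. Every query has the form $\phi(\bx,y)=\phi_0(\bx)+y\phi_1(\bx)$ with $|\phi_1|\le1$, and
\[
\E_{D_\bR}[\phi]-\E_{D_0}[\phi]=\dotp{\phi_1}{g\circ\bR}.
\]
Suppose that $\tau$ exceeds the claimed bound. Put $L=\max\{k,\lceil\ln(8Q)\rceil\}$, so that $17L\le60(k+\ln Q)$. By one of the two parts of Lemma~\ref{lem:corr}, the displayed difference exceeds $\tau$ in absolute value with probability at most $1/(4Q)$.

Run the learner with the exact answers for $D_0$. Its queries and its output $h$ are independent of $\bR$. With probability at least $3/4$, all of these answers are valid for $D_\bR$. With probability at least $3/4$, we have $\dotp{h}{g\circ\bR}\le2N_k^{-1/2}$. Since $F\circ\bR\in\cC$, the latter event implies that
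\[
\pr_{D_\bR}[h(\bx)\ne y]-\opt\ge\tfrac12\big(\dotp{F}{g}-\dotp{h}{g\circ\bR}\big)>\eps.
\]
Consider the oracle for $D_\bR$ that gives the $D_0$ answer when it is valid, and the exact answer otherwise. Against this oracle, the learner fails with probability at least $1/2$ over $\bR$ and its own randomness. So it fails with probability at least $1/2$ for some fixed $\bR$, a contradiction.
\end{proof}

\section{SQ Lower Bound in Full Dimension: Proof of Theorem~\ref{thm:main}}\label{sec:main}

A learner for $\cC$ is also a learner for every subclass. In this section and the next, we may therefore assume that $\cC$ consists exactly of the similar copies of $f$, or exactly of its embeddings. Then $\cC$ is closed under $O(n)$, and our task is to bound $s_{k-1}(\cC)$ from below. Negating $f$ changes none of the approximation errors, so we assume that $A=f^{-1}(1)$ has Gaussian measure $\alpha\le1/2$.

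\subsection{From Polynomial Degree to Spherical Degree}

We need two elementary lemmas on Boolean functions, both proved in Appendix~\ref{app:proofs}. The first says that a very sparse function is best approximated by a constant.

\begin{lemma}\label{lem:sparse}
Let $V$ be a space of functions on a probability space. Suppose that $V$ contains the constants and that $\|p\|_2\le K\|p\|_1$ for all $p\in V$. If a Boolean function equals $1$ with probability $a\le1/(4K^2)$, then its $L^1$ distance from $V$ is $2a$.
\end{lemma}

\begin{lemma}\label{lem:boolean}
If $d=\deg_\eps(f)\ge1$, then $\eps\le\alpha\le101d^2\eps$ and $\eps\ge e^{-9d}$.
\end{lemma}

We produce members of $\cC$ by composing $f$ with a map $\Psi:\R^n\to\R^m$. For embeddings, $\Psi$ is the \emph{projection} onto the first $m$ coordinates. For similar copies, it is the \emph{random shift} $\Psi(\bx)=(\ba+\bx)/\sqrt2$ with $\ba\sim\cN_n$. In both cases $f\circ\Psi\in\cC$, and $\Psi(\bx)\sim\cN_m$ when $\bx\sim\cN_n$ is independent of $\Psi$.

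\begin{definition}[Leakage]
For $k,d\ge1$, the \emph{leakage} $\beta(k,d)$ is the supremum of $\E_\Psi\|\Pi_{<k}(g\circ\Psi)\|_2^2$ over all $g\in L^2(\cN_m)$ of norm at most $1$ that are orthogonal to the polynomials of degree less than $d$.
\end{definition}

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
For all integers $k,d,j\ge1$,
\begin{align}
s_{k-1}(\cC)&\ge e_{d-1}(f)-2K_k\sqrt{\beta(k,d)},\label{eq:transfer1}\\
s_{k-1}(\cC)&\ge2\alpha-16\alpha K_k^2\big(3^{j-1}\sqrt\alpha+\beta(1,j)\big).\label{eq:transfer2}
\end{align}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:dual}, some $g:\R^m\to[-1,1]$ is orthogonal to the polynomials of degree less than $d$ and has $\dotp{g}{f}=e_{d-1}(f)$. A normalized $P\in\cV_{k-1}$ has $\|P\|_2\le2K_k$. For every fixed $\Psi$, it follows that
\[
\|f\circ\Psi-P\|_1\ge\dotp{g\circ\Psi}{f\circ\Psi-P}\ge\dotp{g\circ\Psi}{f\circ\Psi}-2K_k\|\Pi_{<k}(g\circ\Psi)\|_2.
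\]
So the right side is at most $s_{k-1}(\cC)$. Averaging over $\Psi$ proves~\eqref{eq:transfer1}.

For~\eqref{eq:transfer2}, let $a_r$ be the fraction of the sphere of radius $r$ on which $f\circ\Psi=1$. On that sphere, every polynomial of degree less than $k$ has error at least $2a_r-8K_k^2a_r^2$. Indeed, this follows from Lemma~\ref{lem:sparse} if $a_r\le1/(4K_k^2)$, and the expression is negative otherwise. The value of $\Pi_{<1}(1_A\circ\Psi)$ on the sphere is $a_r$. Averaging over $r$ and $\Psi$ gives
\[
s_{k-1}(\cC)\ge2\alpha-8K_k^2\,\E_\Psi\|\Pi_{<1}(1_A\circ\Psi)\|_2^2.
\]
Let $u$ be the part of the Hermite expansion of $1_A$ of degree less than $j$. The last expectation is at most $2\|u\|_2^2+2\beta(1,j)\alpha$. Finally, H\"older's inequality and Fact~\ref{fact:hc} give $\|u\|_2^2=\dotp{1_A}{u}\le\alpha^{3/4}3^{(j-1)/2}\|u\|_2$, so $\|u\|_2^2\le3^{j-1}\alpha^{3/2}$.
\end{proof}

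\subsection{Bounding the Leakage}

The following is the main technical result of the paper.

\begin{proposition}\label{prop:leak}
Let $\Psi$ be the random shift, or the projection with $m\le(1-\eta)n$. Put $\delta=\min\{\eta/4,1/96\}$. Then, for all $k,d\ge1$,
\[
\beta(k,d)\le3\exp\big(2\Lambda(k)-\delta\Lambda(d)\big).
\]
\end{proposition}

Its proof uses the Laplacian $\Delta=\sum_i\partial_i^2$, which maps $\cW_t$ to $\cW_{t-2}$.

\begin{lemma}\label{lem:laplace}
The projection $\Pi_{<k}$ preserves each $\cW_t$ and commutes with $\Delta$ on polynomials. For $w\in\cW_t$,
\[
(\lambda_t-\lambda_{k-1})\|\Pi_{<k}w\|_2^2\le\|\Pi_{<k}\Delta w\|_2^2.
\]
If $w\in\cW_t$ depends on only $m\le n$ coordinates, then $\|\Delta w\|_2^2\le t(t+m-2)\|w\|_2^2$.
\end{lemma}

\begin{proof}
The Gaussian adjoint of $\partial_i$ is $\partial_i^*=x_i-\partial_i$. The commutator $\partial_i\partial_j^*-\partial_j^*\partial_i$ is $1$ if $i=j$ and $0$ otherwise. The operator $T=\sum_i\partial_i^*\partial_i$ acts on $\cW_t$ as $t$. Since $x_i\partial_j-x_j\partial_i=\partial_i^*\partial_j-\partial_j^*\partial_i$ is antisymmetric, $\Omega$ is positive semidefinite. The commutation rule gives
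\begin{align}
\Omega&=\sum_{i,j}\partial_j^*\partial_i\partial_i^*\partial_j-\sum_{i,j}\partial_j^*\partial_i\partial_j^*\partial_i\notag\\
&=\big(T(T-1)+nT\big)-\big(\Delta^*\Delta+T\big)=T(T+n-2)-\Delta^*\Delta.\label{eq:casimir}
\end{align}
Thus $\Omega$ preserves $\cW_t$. It commutes with $\Delta$ because rotations do. By Fact~\ref{fact:sph}, the restriction of $\Pi_{<k}$ to polynomials is the spectral projection of $\Omega$ onto the eigenvalues at most $\lambda_{k-1}$. This proves the first assertion.

By~\eqref{eq:casimir}, $\|\Delta w\|_2^2=\lambda_t\|w\|_2^2-\dotp{w}{\Omega w}$ for $w\in\cW_t$. Applying this to $\Pi_{<k}w$ gives the first inequality. The same identity holds in every dimension $m\ge1$, and dropping the term with $\Omega$ gives the second.
\end{proof}

Fix $k$. Let $b_t\in[0,1]$ be the maximum of $\|\Pi_{<k}w\|_2^2$ over unit vectors $w\in\cW_t$ that depend only on the first $m$ coordinates, and put $b_{-1}=0$. Different Hermite degrees remain orthogonal after applying $\Pi_{<k}$. For the projection, Lemma~\ref{lem:laplace} therefore gives
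\begin{equation}\label{eq:rec}
\beta(k,d)\le\sup_{t\ge d}b_t,\qquad\qquad b_t\le\frac{t(t+m-2)}{\lambda_t-\lambda_{k-1}}\,b_{t-2}\quad\text{for }t\ge k.
\end{equation}
The next claim solves recursions of this form.

\begin{claim}\label{clm:product}
Let $0<\gamma\le1$ and $t_0=2k(k+n)/(\gamma n)$. If $i\ge t_0$ and $\mu\le(1-\gamma)n$, then
\[
\frac{i(i+\mu-2)}{\lambda_i-\lambda_{k-1}}\le1-\frac{\gamma n}{2(i+n)}.
\]
For $t\ge0$, the product of the right side over all $i\in\{t,t-2,\dots\}$ with $i\ge t_0$ is at most $\exp(2\Lambda(k)-\gamma\Lambda(t)/4)$.
\end{claim}

\begin{proof}
Since $t_0\ge2k$, the denominator is positive. It is at most $i(i+n)$, and it exceeds the numerator by $i(n-\mu)-\lambda_{k-1}\ge i\gamma n-k(k+n)\ge i\gamma n/2$. This proves the first inequality.

If the product is nonempty, its least index is below $t_0+2\le2t_0$. Comparison with an integral gives $\sum_i\frac1{i+n}\ge\frac12\ln\frac{n+t}{n+2t_0}$, and this also holds when the sum is empty. So the product is at most $(1+2t_0/n)^{\gamma n/4}e^{-\gamma\Lambda(t)/4}$. By concavity, $(1+2t_0/n)^{\gamma/4}\le1+k(k+n)/n^2\le(1+k/n)^2$.
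\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leak}]
For the projection, combine~\eqref{eq:rec} with Claim~\ref{clm:product} for $\gamma=\eta$.

Now let $\Psi$ be the random shift. For $w\in\cW_t$ and $0\le j\le t$, let $U_jw$ be the component of $w((\ba+\bx)/\sqrt2)$ of Hermite degree $j$ in $\bx$. Its Hermite degree in $\ba$ is $t-j$. Below, $\Pi_{<k}$ and $\Delta$ act on $U_jw$ in the variable $\bx$, and norms are taken over both variables. The functions $\Pi_{<k}U_jw$ belonging to different pairs $(t,j)$ are orthogonal. So it suffices to bound $\sum_j\|\Pi_{<k}U_jw\|_2^2$ for a unit vector $w\in\cW_t$ with $t\ge d$.

If $\bx'$ is a $c$-correlated copy of $\bx$, then $(\ba+\bx)/\sqrt2$ and $(\ba+\bx')/\sqrt2$ are $\frac{1+c}2$-correlated. Hence $\sum_jc^j\|U_jw\|_2^2=(\frac{1+c}2)^t\|w\|_2^2$ for all $c\in[0,1]$, and
\[
\|U_jw\|_2^2=\pi_{t,j}\|w\|_2^2,\qquad\text{where }\pi_{t,j}=2^{-t}\binom tj.
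\]
Let $b_{t,j}\in[0,1]$ be the least number with $\|\Pi_{<k}U_jw\|_2^2\le b_{t,j}\pi_{t,j}\|w\|_2^2$ for all $w\in\cW_t$.

Let $j\ge2k$. The chain rule gives $\Delta U_jw=\frac12U_{j-2}\Delta w$. Apply the first inequality of Lemma~\ref{lem:laplace} for each fixed $\ba$, and then the second with $m=n$. This gives
\[
(\lambda_j-\lambda_{k-1})\|\Pi_{<k}U_jw\|_2^2\le\tfrac14\|\Pi_{<k}U_{j-2}\Delta w\|_2^2\le\tfrac14\,b_{t-2,j-2}\,\pi_{t-2,j-2}\,\lambda_t\|w\|_2^2.
\]
Since $\frac14\pi_{t-2,j-2}=\frac{j(j-1)}{t(t-1)}\pi_{t,j}$, we obtain
\[
b_{t,j}\le\frac{j(j+\mu-2)}{\lambda_j-\lambda_{k-1}}\,b_{t-2,j-2},\qquad\text{where }\mu=1+(n-1)\frac{j-1}{t-1}.
\]
This is the recursion~\eqref{eq:rec} with $\mu$ in place of $m$.

If $j\le3t/4$, then $\mu\le1+\frac34(n-1)\le\frac56n$. The condition $j\le3t/4$ is preserved when both indices decrease by $2$. Claim~\ref{clm:product} with $\gamma=1/6$ now shows that, for $t/4\le j\le3t/4$,
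\[
b_{t,j}\le e^{2\Lambda(k)-\Lambda(j)/24}\le e^{2\Lambda(k)-\Lambda(d)/96},
\]
where we used $\Lambda(d/4)\ge\Lambda(d)/4$. By Hoeffding's inequality, the weights $\pi_{t,j}$ of the remaining $j$ sum to at most $2e^{-t/8}\le2e^{-\Lambda(d)/96}$. Adding the two contributions completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}}

Let $\delta$ be as in Proposition~\ref{prop:leak}, and put $\kappa=\delta^2/1000$ and $M=\binom{n+d}{d}$. Since $d\ge C$, we may assume that $d$, $\Lambda(d)$ and $M$ are sufficiently large in terms of $\eta$. Let $k$ be the least positive integer with $\Lambda(k)\ge\kappa\Lambda(d)$. Then $k\le d$ and $\Lambda(k)\le\kappa\Lambda(d)+1\le2\kappa\Lambda(d)$.

\begin{proposition}\label{prop:degree}
If $d\le n$ or $\eps\ge e^{-\delta\Lambda(d)/4}$, then $s_{k-1}(\cC)\ge(2-\eta)\eps$.
\end{proposition}

\begin{proof}
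We have $e_{d-1}(f)\ge2\eps$. By~\eqref{eq:transfer1}, Lemma~\ref{lem:norms} and Proposition~\ref{prop:leak},
\[
s_{k-1}(\cC)\ge2\eps-4e^{3\Lambda(k)-\delta\Lambda(d)/2}\ge2\eps-e^{-\delta\Lambda(d)/3}.
\]
This suffices if $\eps\ge e^{-\delta\Lambda(d)/4}$.

Otherwise $d\le n$, so $\Lambda(d)\ge d/2$. Lemma~\ref{lem:boolean} then gives $\alpha\le101d^2e^{-\delta d/8}\le e^{-\delta d/10}$. Take $j=\lceil\delta d/50\rceil\le n$. We have
\[
3^{j-1}\sqrt\alpha\le e^{-\delta d/40},\qquad\beta(1,j)\le3e^{2-\delta j/2}\le3e^{2-\delta^2d/100},\qquad K_k^2\le e^{8\kappa d}.
\]
Substituting in~\eqref{eq:transfer2} gives $s_{k-1}(\cC)\ge(2-400e^{-\delta^2d/500})\alpha\ge(2-\eta)\alpha$. Since $\alpha\ge\eps$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $N_k\ge M^{\kappa/9}$. If $d>n$, then~\eqref{eq:Lambda} and~\eqref{eq:Nk} give $N_k\ge e^{\kappa\Lambda(d)/3}\ge M^{\kappa/9}$. If $d\le n$, then~\eqref{eq:Lambda} gives $\kappa d/2\le k\le4\kappa d\le d/(2e)$, and so
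\begin{equation}\label{eq:NkM}
N_k\ge(n/k)^k\ge(2en/d)^{\kappa d/2}\ge M^{\kappa/2}.
\end{equation}
Theorem~\ref{thm:rot}(a) applies to a learner with excess error $(1-\eta)\eps$ as soon as
\begin{equation}\label{eq:goal}
s_{k-1}(\cC)\ge(2-\eta)\eps\qquad\text{and}\qquad N_k^{-1/2}<\eta\eps/2.
\end{equation}

For the first inequality of the theorem, take $C\ge20/\kappa$. It is immediate if $\eps\le M^{-\kappa/20}$, so assume that $\eps>M^{-\kappa/20}$. If $d>n$, this implies $\eps\ge e^{-3\kappa\Lambda(d)/20}\ge e^{-\delta\Lambda(d)/4}$. Hence Proposition~\ref{prop:degree} applies for every $d$. Also, $N_k^{-1/2}\le M^{-\kappa/18}<\eta\eps/2$. Thus~\eqref{eq:goal} holds, and
\[
\frac{Q}{\tau\eps}\ge\frac{\sqrt Q}{\tau}\ge\frac{\sqrt{N_k}}2\ge M^{\kappa/20}.
\]

For the second inequality, we may assume that $\rho=C(d+\ln Q)/n<1$, so $d<n/C$. Proposition~\ref{prop:degree} again applies. For large $C$,~\eqref{eq:NkM} and Lemma~\ref{lem:boolean} give $N_k^{-1/2}\le C^{-\kappa d/4}<\eta e^{-9d}/2\le\eta\eps/2$. Thus~\eqref{eq:goal} holds, and $\tau\le\rho^{k/2}\le\rho^{\kappa d/4}\le\rho^{d/C}$.
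\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Put $\eps'=\eps/(1-\eta/4)\le(1+\eta/2)\eps$. Apply Theorem~\ref{thm:main}(i), with parameters $\eta/4$ and $\eps'$, to each $f$ in the class. Either $d=\deg_{\eps'}(f)$ is less than $C$, or $\binom{n+d}{d}\le(Q/(\tau\eps))^C$. In both cases $\binom{n+d}{d}\le(2nQ/(\tau\eps))^C$. The same bound therefore holds for the degree of the class. Run the algorithm of~\cite{KKMS08} with that degree.
\end{proof}

\subsection{Necessity of the Hypotheses}\label{ssec:necessary}

Fix a small $\eps$ and let $n\to\infty$. The classes $\{\sign(x_1-t)\}_{t\in\R}$ and $\{\sign(\|\bx\|_2^2-t)\}_{t\in\R}$ have $(\eps/8)$-covers of size $O(1/\eps)$. Suppose that all members of $\cC$ are uniformly $o(1)$-close to one of these classes. Testing each element of the cover then learns $\cC$ with excess error $\eps/2$ and $Q,1/\tau=O(1/\eps)$, independently of $n$. This happens in each of the following cases.
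\begin{itemize}
\item \emph{No rotations.} Take the translations and scalings of $\sign(x_1)$.
\item \emph{No translations.} Take the rotations and scalings of $\sign(\|\bx\|_2^2-n)$.
\item \emph{No scalings.} Take the functions $\sign(\|\bx+\ba\|_2^2-n)$. Each is $o(1)$-close to $\sign(\|\bx\|_2^2+\|\ba\|_2^2-n)$. Indeed, if $\|\ba\|_2\le n^{1/3}$, the omitted term $2\dotp{\ba}{\bx}$ is negligible compared with the fluctuations of $\|\bx\|_2^2$, which are asymptotically normal of order $\sqrt n$. Otherwise, both functions equal $1$ with probability $1-o(1)$.
\item \emph{Embeddings with $n-m=o(n)$.} Each $\sign(\|\bP\bx\|_2^2-m)$ is $o(1)$-close to $\sign(\|\bx\|_2^2-n)$, since the two arguments differ by a centered variable of variance $2(n-m)$.
\end{itemize}
In all four cases the generating function has $\alpha\ge1/4$, so $\deg_\eps=\Omega(\eps^{-1/2})$ by Lemma~\ref{lem:boolean}. This exceeds any given $C$ when $\eps$ is small, and the conclusion of Theorem~\ref{thm:main} fails.

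\section{SQ Lower Bound with the Optimal Exponent: Proof of Theorem~\ref{thm:exp}}

When $m$ and $d$ are small compared with $n$, each step of~\eqref{eq:rec} gains a large factor. This lets us take $k$ very close to $d$.

\begin{lemma}\label{lem:leak-small}
Let $\Psi$ be the projection, and suppose that $\theta=2(m+d)/n\le1$. Then $\beta(k,d)\le4^d\theta^{(d-k+1)/2}$ for $1\le k\le d$.
\end{lemma}

\begin{proof}
For $t>2d$ we have $t(n-m)\ge d(d+n)\ge\lambda_{k-1}$, so the factor in~\eqref{eq:rec} is at most $1$. It therefore suffices to bound $b_t$ for $d\le t\le2d$. For $k\le i\le2d$,
\[
\frac{i(i+m-2)}{\lambda_i-\lambda_{k-1}}=\frac{i}{i-k+1}\cdot\frac{i+m-2}{i+k+n-3}\le\frac{i}{i-k+1}\cdot\frac{\theta n-3}{n-1}\le\frac{i}{i-k+1}\,\theta.
\]
Apply~\eqref{eq:rec} for $i=t,t-2,\dots$ as long as $i\ge k$. There are at least $(d-k+1)/2$ steps. The product of the factors $i/(i-k+1)$ is at most $\prod_{i=k}^t\frac{i}{i-k+1}=\binom{t}{k-1}\le4^d$.
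\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We may assume that $\rho<1$, so $d<n/C$. Put $\theta=2(m+d)/n$, $\Gamma=\ln(1/\theta)$ and $B=48+4\ln(1/\eta)$. If $m\le n/C$, then $\theta\le4/C$. If $m\le n^{1-\eta}$, then $\theta\le4(d/n)^\eta\le(d/n)^{\eta/2}$ for large $C$. In both cases, $\Gamma\ge B/\eta$ for large $C$. Take
\[
k=d-\lfloor Bd/\Gamma\rfloor\ge(1-\eta)d\ge d/2.
\]
By Lemmas~\ref{lem:norms},~\ref{lem:leak-small} and~\ref{lem:boolean},
\[
2K_k\sqrt{\beta(k,d)}\le2\cdot6^d\,e^{-Bd/4}\le e^{3d}\cdot\eta e^{-12d}\le\eta\eps.
\]
So~\eqref{eq:transfer1} gives $s_{k-1}(\cC)\ge(2-\eta)\eps$. Also, $N_k^{-1/2}\le(k/n)^{k/2}\le\theta^{d/4}\le e^{-Bd/4}<\eta\eps/2$. Thus~\eqref{eq:goal} holds, and Theorem~\ref{thm:rot}(a) gives
\[
\tau\le\rho_0^{k/2},\qquad\text{where }\rho_0=60(d+\ln Q)/n\le\rho<1.
\]
This proves the bound for $m\le n/C$.

If $m\le n^{1-\eta}$, then $\Gamma\ge\frac\eta2\ln(n/d)$. Since $\rho_0\ge d/n$, we get $\rho_0^{-(d-k)/2}\le(n/d)^{Bd/(2\Gamma)}\le e^{Bd/\eta}$. Hence $\tau\le(e^{2B/\eta}\rho_0)^{d/2}\le\rho^{d/2}$ for large $C$.
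\end{proof}

\section{Matching Upper Bounds}

\subsection{Regression over Bounded Features}

Let $\Phi$ be a finite set of functions from $\R^n$ to $[-1,1]$. The \emph{weight} of a combination $\sum_{\phi\in\Phi}w_\phi\phi$ is $\sum_\phi|w_\phi|$.

\begin{lemma}\label{lem:regression}
Let $W\ge1$ and $\eta\in(0,1)$. Suppose that every $F\in\cC$ is within $L^1$ distance $2\eps$ of a combination of weight at most $W$. Then $\cC$ has a learner with excess error $\eps+\eta$, tolerance $\tau=\eta/(8W)$, and $O(|\Phi|W^2\ln(2|\Phi|)/\eta^2)$ queries.
\end{lemma}

\begin{proof}
The combinations of weight at most $W$ are the functions $P_\pi=W\,\E_{\phi\sim\pi}[\phi]$, where $\pi$ is a distribution on $\Phi\cup(-\Phi)$. Let $\cL(P)=\E_D|y-P(\bx)|$. Run the Hedge algorithm~\cite{FS97} on $\Phi\cup(-\Phi)$ for $T$ rounds. For every sequence of gains in $[-1,1]$, its average regret is $O(\sqrt{\ln(2|\Phi|)/T})$.

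If $\pi_t$ is its distribution in round $t$, give $\phi$ the clipped SQ estimate of
\[
G_t(\phi)=\E_D\big[\sign(y-P_{\pi_t}(\bx))\,\phi(\bx)\big]
\]
as its gain. By convexity, $\cL(P_{\pi_t})-\cL(P_\pi)\le W(\E_\pi[G_t]-\E_{\pi_t}[G_t])$ for every $\pi$. So the average $\bar P$ of the $P_{\pi_t}$ satisfies
\[
\cL(\bar P)\le\min_\pi\cL(P_\pi)+2\tau W+O\big(W\sqrt{\ln(2|\Phi|)/T}\big)\le2\opt+2\eps+\eta/2
\]
for a suitable $T=O(W^2\ln(2|\Phi|)/\eta^2)$.

For fixed $(\bx,y)$, the thresholds $z\in[-1,1]$ with $\sign(\bar P(\bx)-z)\ne y$ form an interval of length at most $|y-\bar P(\bx)|$. Consider the midpoints of $\lceil4/\eta\rceil$ equal subintervals of $[-1,1]$. Their average classification error is at most $\cL(\bar P)/2+\eta/4$. Estimate each error by one query and output the best classifier. This loses at most $2\tau\le\eta/4$.
\end{proof}

Orthonormal polynomials can be made bounded by clipping.

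\begin{lemma}\label{lem:clip}
Let $q\ge2$, and let $Y_1,\dots,Y_M$ be orthonormal functions with $\|Y_i\|_q\le q^{k/2}$. Put $H=q^k(4M/\eta)^{1/(q-1)}$. Every $p$ in their span with $\|p\|_2\le2K\le2\sqrt M$ is within $L^1$ distance $\eta/2$ of a combination of the functions $\clip(Y_i/H)$ of weight at most $2K\sqrt M\,H$.
\end{lemma}

\begin{proof}
The coefficients of $p$ have $\ell_1$-norm at most $2K\sqrt M\le2M$. Replacing $Y_i$ by $H\clip(Y_i/H)$ changes it in $L^1$ by at most $\E|Y_i|^q/H^{q-1}\le q^{qk/2}H^{1-q}\le\eta/(4M)$.
\end{proof}

\begin{proposition}\label{prop:ordinary}
Let $e_d(\cC)\le2\eps$, $M=\binom{n+d}{d}$ and $\eta\in(0,1)$. Then $\cC$ has a learner with excess error $\eps+\eta$ and $Q,1/\tau\le\poly(M/\eta)$. For every $\zeta>0$ there is $c>0$ such that, if $d\le cn$, one can also take $\tau\ge c\,\eta^2M^{-1/2-\zeta}$.
\end{proposition}

\begin{proof}
The best degree-$d$ approximation $p$ of a Boolean function $F$ has $\|p\|_1\le2$. By Auerbach's lemma, the polynomials of degree at most $d$ have a basis $p_1,\dots,p_M$ with $\|p_i\|_1=1$ in which every coefficient of $p$ is at most $\|p\|_1$ in absolute value. The event $\mathcal{E}=\{\sum_i|p_i|\le M/\eta\}$ has probability at least $1-\eta$, so $\|F-p1_{\mathcal{E}}\|_1\le2\eps+\eta$. The function $p1_{\mathcal{E}}$ has weight at most $2M^2/\eta$ over the features $(\eta/M)p_i1_{\mathcal{E}}$. Now apply Lemma~\ref{lem:regression} with parameters $\eps+\eta/2$ and $\eta/2$.

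If $d\le cn$, then $M\ge c^{-d}$. Use instead Lemma~\ref{lem:clip} for the Hermite basis, with $K=3^d$ and a large constant $q$. The weight is $O(1/\eta)\,(3q)^dM^{1/2+1/(q-1)}$. This is $O(M^{1/2+\zeta}/\eta)$ when $c$ is small enough.
\end{proof}

In particular, the constant $1/2$ in the exponent of Theorem~\ref{thm:exp} cannot be increased when $m$ and $d=o(n)$ grow with $n$.

\subsection{Proof of Theorem~\ref{thm:rot}(b)}

Split the range of $r$ into $S=\lceil8J/\eta\rceil$ intervals $I_1,\dots,I_S$ of equal probability. Let $T$ be the conditional expectation given $\omega$ and the interval containing $r$. On each ray, $F\in\cC$ is nonconstant on the interiors of at most $J$ intervals. Hence $\|F-TF\|_1\le2J/S\le\eta/4$.

Choose a normalized $P\in\cV_k$ with $\|F-P\|_1\le2\eps+\eta/4$. Since $T$ is a contraction on $L^1$, we have $\|F-TP\|_1\le2\eps+\eta/2$. Moreover, $TP=\sum_i1_{I_i}(r)p_i(\omega)$ for polynomials $p_i$ of degree at most $k$ with $\|p_i\|_1\le2$.

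Let $Y_1,\dots,Y_M$ be an orthonormal basis of $\cH_0\oplus\dots\oplus\cH_k$ consisting of spherical harmonics. Then $M\le(k+1)N_k\le N_k^2$ and $|Y_j|\le\sqrt M$. By Lemma~\ref{lem:norms}, $\|p_i\|_2\le2K_{k+1}\le2\sqrt M$. So $TP$ has weight at most $2SM^{3/2}$ over the features $1_{I_i}(r)Y_j(\omega)/\sqrt M$. Lemma~\ref{lem:regression} gives the first claim.

For the second claim, apply Lemma~\ref{lem:clip} to each $p_i$, with a large constant $q$. Then $F$ is within $2\eps+\eta$ of a combination of the features $1_{I_i}(r)\clip(Y_j(\omega)/H)$ of weight
\[
2SK_{k+1}\sqrt M\,H\le O(J/\eta^2)\,(3q)^k\,(2^kN_k)^{1/2+1/(q-1)}.
\]
Since $N_k\ge c^{-k}$, this is $O(JN_k^{1/2+\zeta}/\eta^2)$ when $c$ is small enough. Apply Lemma~\ref{lem:regression} once more.\qed

\subsection{Proof of Theorem~\ref{thm:trade}}

\paragraph{Lower Bound}
Choose $f\in\cF$ with $\eps'=e_{d-1}(f)/2>\eps$. Then $\deg_{\eps'}(f)=d$. Theorem~\ref{thm:exp}, with parameters $\eps'$ and $\eta=\min\{1/2,1-\eps/\eps'\}$, gives $\tau=O((\ln Q/n)^{d/2})$. The condition $m\le n^{1-\eta}$ holds because $n^C\le e^n$ forces $n$ to be large.

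\paragraph{Upper Bound}
Implied constants below may depend on $m$, $d$ and $\eta=(2\eps-e_d(\cF))/3>0$. Let $\xi\in(0,1)$ be a small constant and let $b\in[1,n]$ be an integer, both chosen later. Split the coordinates into $B=\lceil n/b\rceil$ blocks of size at most $b$. In each block, fix a $\xi$-net of the unit sphere of size at most $(3/\xi)^b$. Let $\Phi$ consist of the products of at most $d$ functions $\clip(\xi\dotp{\bv}{\bx})$, where $\bv$ ranges over these nets. Then $|\Phi|\le(1+n(3/\xi)^b)^d$.

Write a unit vector as $\bu=\sum_{j=1}^Bc_j\bu_j$, where $\bu_j$ is a unit vector in block $j$ and $\sum_jc_j^2=1$. Let $\bv_j$ be a net point within $\xi$ of $\bu_j$, and define
\[
\ell_\bu(\bx)=\xi^{-1}\sum_{j=1}^Bc_j\,\clip(\xi\dotp{\bv_j}{\bx}).
\]
This function has weight at most $\sqrt B/\xi$. Its summands are independent, symmetric, and bounded in absolute value by $|c_j\dotp{\bv_j}{\bx}|$. So its even moments are at most those of a standard Gaussian.

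We also have $\dotp{\bu}{\bx}-\ell_\bu(\bx)=\sum_jc_jZ_j$ for independent centered variables $Z_j$. Since $|t-\xi^{-1}\clip(\xi t)|\le\xi t^2$, each has $\|Z_j\|_2\le\xi+\sqrt3\,\xi\le3\xi$. Hence $\|\dotp{\bu}{\cdot}-\ell_\bu\|_2\le3\xi$.

Now let $f\in\cF$, let $p$ be its best degree-$d$ approximation, and let $\bP$ have orthonormal rows. Let $\boldsymbol{\ell}(\bx)\in\R^m$ have the entries $\ell_\bu(\bx)$, where $\bu$ runs over the rows of $\bP$. Since $\|p\|_1\le2$, the coefficients of $p$ are bounded in terms of $m$ and $d$. Therefore
\[
|p(\bz)-p(\bz')|\le O_{m,d}(1)\,\|\bz-\bz'\|_2\,(1+\|\bz\|_2+\|\bz'\|_2)^{d-1}.
\]
By Cauchy--Schwarz, $\E|p(\bP\bx)-p(\boldsymbol{\ell}(\bx))|\le O_{m,d}(\xi)$. Fix $\xi$ so that this is at most $\eta$. Then $p(\boldsymbol{\ell}(\bx))$ is within $2(\eps-\eta)$ of $f(\bP\bx)$ in $L^1$. Expanding its monomials shows that it has weight $W=O(B^{d/2})$ over $\Phi$.

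Lemma~\ref{lem:regression} now gives a learner with excess error $\eps$ and tolerance $\Omega((b/n)^{d/2})$. It makes at most $n^{3d}e^{C_1b}$ queries, for a constant $C_1\ge1$. Take $b=\lfloor\ln Q/(2C_1)\rfloor$. If $n^C\le Q\le e^n$ and $C$ is large, then $1\le b\le n$ and the number of queries is at most $Q$. The tolerance is $\Omega((\ln Q/n)^{d/2})$.\qed

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:norms}}

Let $Y$ be any homogeneous polynomial of degree $\ell$. Its Gaussian $L^q$-norm equals its spherical $L^q$-norm times $\E[r^{\ell q}]^{1/q}$, and this factor is nondecreasing in $q$. So Fact~\ref{fact:hc} gives $\|Y\|_q\le(q-1)^{\ell/2}\|Y\|_2$ on the sphere.

Let $p$ have degree less than $k$. Its even and odd parts are orthogonal, and each agrees on the sphere with a homogeneous polynomial of degree less than $k$. Hence $\|p\|_4\le\sqrt2\cdot3^{(k-1)/2}\|p\|_2\le3^{k/2}\|p\|_2$. Together with $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, this gives $K_k\le3^k$.

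Put $M=N_0+\dots+N_{k-1}\le\binom{n+k}{n}$. Fact~\ref{fact:sph} gives $\|p\|_\infty\le\sqrt M\|p\|_2$. Since $\|p\|_2^2\le\|p\|_1\|p\|_\infty$, we get $K_k\le\sqrt M$. Finally, by~\eqref{eq:Lambda}, we have $3^k\le e^{2\Lambda(k)}$ for $k\le n$, and $\sqrt M\le e^{2\Lambda(k)}$ for $k>n$.\qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Write the Boolean function as $2\cdot1_A-1$, and write an element of $V$ as $u-1$ with $u\in V$. Then
\[
\|2\cdot1_A-u\|_1\ge2a+\|u\|_1-2\E[1_A|u|]\ge2a+(1-2K\sqrt a)\|u\|_1\ge2a.
\]
Equality holds for $u=0$.\qed

\subsection{Proof of Lemma~\ref{lem:boolean}}

We have $e_d(f)<2\eps\le e_0(f)=2\alpha$. So $\eps\le\alpha$, and Lemma~\ref{lem:sparse} with $K=3^d$ shows that $\alpha>9^{-d}/4$. We will prove that $e_d(f)\ge\alpha/(16\pi d^2)$. This gives $\alpha\le101d^2\eps$, and hence $\eps\ge9^{-d}/(404d^2)\ge e^{-9d}$.

Let $p$ have degree at most $d$. Following~\cite{DKPZ21}, restrict to the curve $\bx(\vartheta)=\bz\cos\vartheta+\bz'\sin\vartheta$, where $\bz,\bz'\sim\cN_m$ are independent and $\vartheta$ is uniform in $[0,2\pi]$. Fix $\bz$ and $\bz'$. Then $u(\vartheta)=p(\bx(\vartheta))$ is a trigonometric polynomial of degree at most $d$, and $v(\vartheta)=f(\bx(\vartheta))$ is Boolean. Put $a=\pr_\vartheta[v=1]$, so that $\Var(v)=4a(1-a)\le1$. We claim that
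\begin{equation}\label{eq:circle}
\E_\vartheta|u-v|\ge\frac{\Var(v)}{16\pi d^2}.
\end{equation}
This is clear if $\E|u|>2$. Otherwise, all Fourier coefficients of $u$ are at most $2$ in absolute value, so $|u'|\le2d(d+1)\le4d^2$. If $u\le1/2$ everywhere, the error is at least $a/2$. If $u\ge-1/2$ everywhere, it is at least $(1-a)/2$. In the remaining case, $|u|\le1/2$ on an arc of length at least $1/(4d^2)$, and this arc contributes at least $1/(16\pi d^2)$. This proves~\eqref{eq:circle}.

We have $4\Var(v)\ge\E_\vartheta[(v(\vartheta)-v(\vartheta+\pi/2))^2]$. For each $\vartheta$, the points $\bx(\vartheta)$ and $\bx(\vartheta+\pi/2)$ are independent standard Gaussians. Averaging over $\bz$ and $\bz'$ therefore gives $\E[\Var(v)]\ge2\alpha(1-\alpha)\ge\alpha$. Averaging~\eqref{eq:circle} now yields $\|f-p\|_1\ge\alpha/(16\pi d^2)$.\qed

\end{document}
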